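# Convergence and Subset Selection of Adaptive Noisy Data Augmentation with $l_0$ Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive noisy data augmentation (PANDA) with $n_e<p$ rows of $l_0$-type noise has been proposed as a way to select the best subset of $k=p-n_e$ predictors. We ask whether the iteration converges and which subsets it keeps. For generic data and $k\ge3$, the published iteration almost surely has no limit, whatever the width of its moving-average window. If the window is replaced by an exponential average with weight $a$, there is a sharp transition at $a=2/(k+1)$, independent of the data, the loss and the tuning parameter. Below it, the iteration converges almost surely to an unshrunken fit with exactly $n_e$ zeros, at an explicit geometric rate. At or above it, the iteration almost surely has no limit. For linear regression, we derive an explicit index that governs the stability of a subset under slow averaging. In an orthogonal design with equal signals $\beta$, the true support becomes stable at $n\beta^2/\sigma^2\sim\pi k\log p$, whereas best subset selection needs only order $\log p$.

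**keywords**: $l_0$ penalty, best subset selection, Cauchy distribution, Lyapunov exponent, noise augmentation, phase transition

## 1 Introduction

Best subset selection is NP-hard (Natarajan, 1995), and many iterative substitutes exist, including coordinatewise search (Beck and Eldar, 2013) and adaptive ridge regression (Frommlet and Nuel, 2016). Li and Liu (2022) propose an unusual one. Their PANDA procedure appends $n_e<p$ Gaussian rows to the data, with variance proportional to $\theta_j^{-2}$ in column $j$. It then refits, averages the recent fits, and repeats. They state that the expected fit (their Problem 1) is equivalent to the best fit with exactly $n_e$ zeros (their Problem 2). Yan, Li and Liu (2023) state the corresponding equivalence for tensor regression.

Both arguments count constraints. However, $n_e$ random linear constraints confine a fit to a random $k$-dimensional subspace, which is almost surely not a coordinate subspace. Zeros can therefore arise only as limits of the iteration. To our knowledge, these limits have not been studied.

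We establish three results.

1. *Window averaging does not produce the zeros.* For $k\ge3$, no finite window makes the iteration converge.
2. *Exponential averaging does, exactly when its weight is below $2/(k+1)$.* Convergence is global and almost sure. The selected subset is random, and every subset has positive probability.
3. *Stability is governed by a stringent form of the stepwise rule.* In linear regression, the largest gain from adding a variable must be smaller, by a factor of order $k$, than the harmonic mean of the costs of deleting one.

The closest work on the expected fit approximates it by a ridge estimator when the effective dimension is large (Dereziński et al., 2020; LeJeune et al., 2022). Near a sparse vector the weights degenerate, and those approximations do not apply. An exact formula is known in two dimensions (Gower, 2016, Lemma 21). Our Proposition 1 gives the exact first-order term near a subset fit in every dimension.

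Attraction to sparse points through multiplicative noise is known for stochastic gradient descent (Chen et al., 2023; Ziyin et al., 2023), where the criteria depend on the data. Our proofs borrow the replacement of Cauchy variables by imaginary constants (Lloyd, 1969), subharmonic lower bounds for Lyapunov exponents (Herman, 1983), and Lyapunov functions for recurrence (Lamperti, 1960).

Sec 2 defines the iterations, Sec 3 states the results, Sec 4 works through examples, and Sec 5 discusses what remains open. The proofs are in the supplementary materials.

## 2 Methodology

### 2.1 Noise Augmentation Scheme

Let the loss $l:\mathbb R^p\to\mathbb R$ be real analytic, have a positive definite Hessian, and attain its minimum. This covers linear, logistic and Poisson regression with a full-rank design whenever the MLE exists.

Fix $1\le n_e<p$ and put $k=p-n_e$. A *subset* means a $k$-element set $S\subset\{1,\dots,p\}$, and $J$ denotes its complement. The *subset fit* $b^S$ minimizes $l$ among vectors supported on $S$. A vector is *dense* if it has no zero entry. Division of vectors and the product $\odot$ are entrywise.

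Let $Z$ be an $n_e\times p$ standard Gaussian matrix. For dense $\theta$, the noise-augmented fit is
$$T(\theta,Z)=\arg\min_\beta\big\{l(\beta)+\lambda\|Z(\beta/\theta)\|^2\big\},\qquad 0<\lambda\le\infty, \tag{1}$$
where $\lambda=\infty$ means the constraint $Z(\beta/\theta)=0$. This is the objective in Problem 1 of Li and Liu (2022). It is the exact augmented loss for linear regression, and their second-order form of it for other generalized linear models (GLMs).

### 2.2 Algorithmic Steps

Start from a dense $\bar\theta^{(0)}$. In iteration $t$, draw a fresh $Z^{(t)}$, compute $\hat\theta^{(t)}=T(\bar\theta^{(t-1)},Z^{(t)})$, and update by one of two rules:
$$\bar\theta^{(t)}=m^{-1}\big(\hat\theta^{(t)}+\dots+\hat\theta^{(t-m+1)}\big),\tag{W}$$
$$\bar\theta^{(t)}=(1-a)\bar\theta^{(t-1)}+a\hat\theta^{(t)},\qquad 0<a\le1.\tag{E}$$
Rule (W), with $\bar\theta^{(t)}=\hat\theta^{(t)}$ for $t\le m$, is the published rule. Rule (E) is our modification.

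**Definition 1 (general position).** For $q\in[0,1]$, condition G($q$) holds if $\sum_{i=0}^s q^i b_j^{S_i}\ne0$ for every finite sequence of subsets $S_0,\dots,S_s$ and every $j\in S_0$.

Condition G(0) says that each subset fit has exactly $k$ nonzero entries. **We assume G(0) throughout.** All iterates are then almost surely dense (Sec S.1).

**Remark 1 (general position is generic).** Given G(0), condition G($q$) fails for at most countably many $q$. In linear regression it holds, for any fixed $q$, for Lebesgue-almost every response $y$. Indeed, each sum is linear in $y$, and is at least 1 when $y$ is the $j$th column of the design.

## 3 Theoretical Properties

### 3.1 Window Averaging

**Theorem 1 (non-convergence under window averaging).** Use rule (W) and suppose that
$$k>m^2\tan^2\frac{\pi}{2m+2}.\tag{2}$$
This holds for every $m$ if $k\ge3$. Then, almost surely, $\bar\theta^{(t)}$ does not converge to a vector with $n_e$ or fewer zeros. Under G(1), it almost surely does not converge at all.

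The proof is in Sec S.3. Near any subset fit, one refit multiplies each omitted coefficient by approximately $\sqrt k$ times a standard Cauchy variable, whatever the data. Averages of Cauchy variables do not concentrate, so widening the window does not remove this noise.

### 3.2 Exponential Averaging

**Theorem 2 (sharp transition under exponential averaging).** Use rule (E), with any dense start.

1. Suppose $a<2/(k+1)$ and G($1-a$) holds. Then $\bar\theta^{(t)}$ converges almost surely to $b^S$ for a random subset $S$, and
$$\frac1t\log|\bar\theta_j^{(t)}|\longrightarrow\frac12\log\big((1-a)^2+ka^2\big)\qquad\text{for all }j\notin S.\tag{3}$$
Every subset is selected with positive probability.
2. If $a\ge2/(k+1)$, then almost surely $\bar\theta^{(t)}$ does not converge.

The proof is in Sec S.4. Thus a change to one line of the algorithm delivers exactly $n_e$ zeros with no shrinkage of the other coefficients, for every $\lambda$. The rate in Eqn (3) is fastest at $a=1/(k+1)$, where the contraction factor per iteration is $\sqrt{k/(k+1)}$.

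### 3.3 Stability of a Subset in Linear Regression

Under Theorem 2(1), even the worst subset attracts starting values close enough to it. To see how the data enter, we ask which subsets remain attracting uniformly as $a\to0$. This is decided by the expected fit $F(\theta)=\mathrm E\,T(\theta,Z)$, the map in Problem 1.

Let $l(\beta)=\|y-X\beta\|^2$. For a subset $S$, write $b=b^S_S$ and define
$$\Sigma=(X_S^TX_S)^{-1},\quad B=\Sigma X_S^TX_J,\quad \tilde X=X_J-X_SB,\quad Q=\tilde X^T\tilde X,\quad r=\tilde X^Ty.$$
Adding $j\in J$ lowers the residual sum of squares by $R_j^+=r_j^2/Q_{jj}$. Deleting $i\in S$ raises it by $R_i^-=b_i^2/\Sigma_{ii}$. With $g$ denoting a standard Gaussian vector of the appropriate length, put
$$\mu_S=\mathrm E\sqrt{\lambda^{-1}+(g/b)^T\Sigma(g/b)},\qquad \rho(S)=\sqrt{\pi/2}\;\mu_S\max_{j\in J}\sqrt{R_j^+}.$$
Let $c_S$ be the least eigenvalue of $Q$ rescaled to unit diagonal. It equals 1 if the design is orthogonal or $n_e=1$.

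**Proposition 1 (expected fit near a subset fit).** The map $F$ extends continuously to a neighborhood of $b^S$, with $F(b^S)=b^S$. As $\theta\to b^S$ with $\theta_J\neq0$,
$$F_J(\theta)=\frac\pi2\,\mu_S\,\mathrm E\bigg[\frac{ww^T}{\sqrt{w^TQw}}\bigg]r+o(\|\theta_J\|),\qquad w=\theta_J\odot g.\tag{4}$$

**Theorem 3 (stability of a subset).**

1. If $\rho(S)^2<c_S$, the iterates of $F$ converge geometrically to $b^S$ from all nearby starts. Under (E), for every $\delta>0$, the probability that $\bar\theta^{(t)}$ stays within $\delta$ of $b^S$ and converges to it tends to 1 as $(\bar\theta^{(0)},a)\to(b^S,0)$.
2. If $\rho(S)>1$, there is a ball around $b^S$ that the iterates of $F$ leave from some dense starts arbitrarily close to $b^S$. Under (E), the probability of leaving this ball tends to 1 along some sequence $(\bar\theta^{(0)},a)\to(b^S,0)$.
3. With $H_S=\lambda^{-1}+\sum_{i\in S}1/R_i^-$,
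$$H_S\max_jR_j^+\le\rho(S)^2\le\frac\pi2H_S\max_jR_j^+.\tag{5}$$

The proofs are in Secs S.5 and S.6. We call $S$ *stable* if the conclusion of part 1 holds, and *unstable* if that of part 2 holds. Stepwise regression (Efroymson, 1960) compares $\max_jR_j^+$ with $\min_iR_i^-$. By Eqn (5), PANDA with $\lambda=\infty$ compares it with $(\sum_i1/R_i^-)^{-1}$, which can be $k$ times smaller.

## 4 Examples

We take $\lambda=\infty$ in this section. A finite $\lambda$ only increases $\rho$.

### 4.1 Best Subsets and Stable Subsets

Let $X=I_3$, $y=(3,3,2)^T$ and $n_e=1$. The unique best subset $\{1,2\}$ has $\mu_S=\sqrt{\pi/2}/3$, so $\rho=\pi/3>1$. The other two subsets have $\rho^2\ge9/4$ by Eqn (5). No subset is stable.

Next let $p=2$ and $k=1$, so that $\rho^2=R^+/R^-$ and $c_S=1$. A predictor is stable whenever it alone accounts for more than half of the sum of squares explained by the full model. Two strongly correlated predictors can both do so, and then the worse one is stable too. Optimality is therefore neither sufficient nor necessary for stability.

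### 4.2 Signal Strength in an Orthogonal Design

**Corollary 1 (stability threshold).** Let $X^TX=nI$ and $y\sim N(X\theta^*,\sigma^2I)$. Suppose $\theta^*$ has support $S^*$ of size $k\le p/2$, with all nonzero entries of magnitude $\beta$. Let $k\to\infty$ and
$$\frac{n\beta^2}{\sigma^2k\log p}\to\Theta\in(0,\infty).$$
With probability tending to 1, $S^*$ is the unique best subset and all other subsets are unstable. With probability tending to 1, $S^*$ is stable if $\Theta>\pi$ and unstable if $\Theta<\pi$.

*Proof.* The least squares errors are independent $N(0,\sigma^2/n)$. Hence, for $S=S^*$, in probability $\max_jR_j^+\sim2\sigma^2\log p$, and $R_i^-\sim n\beta^2$ uniformly in $i$. It follows that $S^*$ is the unique best subset, that $\mu_S^2\sim k/(n\beta^2)$, and that $\rho(S^*)^2\to\pi/\Theta$. Any other subset omits a signal $j$ and includes a null variable $i$, so it has $\rho^2\ge R_j^+/R_i^->1$. Apply Theorem 3 with $c_S=1$. ∎

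By comparison, $n\beta^2\ge9\sigma^2\log p$ already makes $S^*$ the best subset with probability tending to 1.

## 5 Discussion

The $l_0$ interpretation of PANDA makes two assertions: that the limit has $n_e$ zeros, and that its support is optimal. The first becomes a theorem under exponential averaging with $a<2/(k+1)$. The second fails in general, and the index $\rho$ describes what replaces it.

Theorem 1 concerns the iterates before the final thresholding step of the published algorithm. A coefficient may be small most of the time without converging, so the theorem is compatible with the sparse estimates reported by Li and Liu (2022).

Several questions remain open. We do not settle rule (W) for $k=1$, $m\ge2$, or for $k=2$, $m\ge9$. Theorem 3 is local, and leaves the range $c_S\le\rho^2\le1$ undecided. For non-Gaussian GLMs, we treat the quadratic noise term in Eqn (1), not the full likelihood of the noise rows.

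## References

- Beck, A. and Eldar, Y. C. (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23, 1480–1509.
- Chen, F., Kunin, D., Yamamura, A. and Ganguli, S. (2023). Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251.
- Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections. arXiv:2006.10653.
- Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9, 543–560.
- Efroymson, M. A. (1960). Multiple regression analysis. In *Mathematical Methods for Digital Computers*. Wiley.
- Frommlet, F. and Nuel, G. (2016). An adaptive ridge procedure for $L_0$ regularization. arXiv:1505.01949.
- Gower, R. M. (2016). Sketch and project. arXiv:1612.06013.
- Herman, M. (1983). Une méthode pour minorer les exposants de Lyapounov. *Comment. Math. Helv.* 58, 453–502.
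- Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process, I. *J. Math. Anal. Appl.* 1, 314–330.
- LeJeune, D., Patil, P., Javadi, H., Baraniuk, R. G. and Tibshirani, R. J. (2022). Asymptotics of the sketched pseudoinverse. arXiv:2211.03751.
- Li, Y. and Liu, F. (2022). Adaptive noisy data augmentation for regularized estimation and inference in generalized linear models. arXiv:2204.08574.
- Lloyd, P. (1969). Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian. *J. Phys. C* 2, 1717–1725.
- Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24, 227–234.
- Yan, T., Li, Y. and Liu, F. (2023). Noise-augmented $\ell_0$ regularization of tensor regression with Tucker decomposition. arXiv:2302.10775.
- Ziyin, L., Li, B., Galanti, T. and Ueda, M. (2023). Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093.

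---

# Supplementary Materials

Let $K$ be a closed ball centered at 0 whose interior contains the start and $\{l\le l(0)\}$. Comparison with $\beta=0$ in Eqn (1) shows that all fits and averages lie in $K$. Positive constants $c,C$ may change from line to line, but never depend on the current iterate. We write $b=b^S_S$.

## S.1 One Iteration

Put $u=T/\theta$, $\Xi=Z_J^{-1}Z_S$ and $\xi=-\Xi(b/\theta_S)$.

**Lemma S.1.**

(a) For all $L,\eta>0$ there is $c>0$ such that $\Pr(\|T-b^S\|\le\eta)\ge c$ for every dense $\theta\in K$ satisfying
$$\|\theta_J\|\le L\min_{i\in S}|\theta_i|.\tag{6}$$

(b) Each $\xi_j$ is centered Cauchy with scale $\kappa=\|b/\theta_S\|$. For a suitable $C_0$, the variable $M=C_0(1+\|Z_J^{-1}\|+\|\Xi\|)$ satisfies $\Pr(M>s)\le C/s$ and, for dense $\theta$ near $b^S$,
$$\|T-b^S\|^2\le M\|\theta_J\|,\qquad \|u_J\|+\|\xi\|\le M,\qquad \|u_J-\xi\|\le M^{3/2}\|\theta_J\|^{1/2}.\tag{7}$$

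*Proof.* Let $e=Zu$. This vector is bounded, by comparison with $\beta=0$, and it vanishes if $\lambda=\infty$. We have
$$u_J=Z_J^{-1}e-\Xi u_S.\tag{8}$$
Put $\zeta=\|\theta_J\|\big(\|Z_J^{-1}\|+\|\Xi\|/\min_S|\theta_i|\big)$. We claim that
$$\|T-b^S\|^2+\|e\|^2\le C\zeta.\tag{9}$$

We may assume $\zeta\le1$. Eqn (8) gives $\|T_J\|\le C\zeta$. The competitor $(b,\theta_J\odot\xi)$ has zero penalty and lies within $C\zeta$ of $b^S$. So the minimum in Eqn (1) is at most $l(b^S)+C\zeta$. Strong convexity on $K$ gives
$$l(T)\ge l(T_S,0)-C\zeta\ge l(b^S)+c\|T_S-b\|^2-C\zeta.$$
Together these prove Eqn (9).

Part (a) follows because $\|Z_J^{-1}\|$ and $\|\Xi\|$ are both arbitrarily small with positive probability. Eqn (7) follows from Eqns (8) and (9).

The norm of a row of $Z_J^{-1}$ is the reciprocal of the distance from one column of $Z_J$ to the span of the others. It therefore has the law of $1/|N(0,1)|$. For fixed $v$, the vector $Z_Sv\sim N(0,\|v\|^2I)$ is independent of $Z_J$. Hence each entry of $\Xi v$ is Cauchy with scale $\|v\|$. This gives the law of $\xi_j$ and the tail of $M$. ∎

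For fixed dense $\theta$, the implicit function theorem shows that $T_j$ is analytic on the set of full-rank $Z$, which is connected since $n_e<p$. It is nonconstant, by part (a) applied to subsets with and without $j$. Hence its law has no atoms, and all fits and averages are almost surely dense.

## S.2 Three Auxiliary Lemmas

**Lemma S.2 (possible limits).** Almost surely, if $\bar\theta^{(t)}\to\theta^\infty$, then $\theta^\infty$ is an average of $m$ subset fits, where $m=1$ under (E). If in addition its support contains a subset $S$, then $\hat\theta^{(t)}\to b^S$.

*Proof.* Let $Y_t=\hat\theta^{(t+1-m)}$ under (W), and $Y_t=\bar\theta^{(t)}$ under (E). Convergence implies $\hat\theta^{(t+1)}-Y_t\to0$.

Fix $S$ and rational $L,\eta>0$. Suppose $\bar\theta^{(t)}$ satisfies Eqn (6) and $\|Y_t-b^S\|>2\eta$. Then $\|\hat\theta^{(t+1)}-Y_t\|>\eta$ has conditional probability at least $c$. By the conditional Borel–Cantelli lemma, a convergent path almost surely has only finitely many such $t$.

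The set $S_t$ of the $k$ largest entries of $|\bar\theta^{(t)}|$ satisfies Eqn (6) with $L=p$. So $\hat\theta^{(t+1)}-b^{S_t}\to0$, which proves the first claim. A subset contained in the support of $\theta^\infty$ eventually satisfies Eqn (6) for some $L$, which proves the second. ∎

**Lemma S.3 (Cauchy substitution).** Let $P$ be a complex polynomial that is affine in each variable, and let $\mathcal C_1,\dots,\mathcal C_N$ be independent standard Cauchy variables. Then
$$\mathrm E\log|P(\mathcal C_1,\dots,\mathcal C_N)|\ge\max\log|P(\pm \mathrm i,\dots,\pm\mathrm i)|,$$
where the maximum is over all signs. Equality holds for $N=1$.

*Proof.* The Poisson formula gives $\mathrm E\log|\mathcal C_1-z|=\log|z+\mathrm i|$ for $\operatorname{Im}z\ge0$. With its conjugate, this is the case $N=1$. Apply it to one variable at a time. ∎

**Lemma S.4 (no escape to infinity).** Let $(\mathsf s_n)$ be a Markov chain, $V$ a real function of its state, and $U$ a set of states. Suppose there are $\alpha,c,C>0$ with the following property. From every state in $U$ with $v=V(\mathsf s_0)$ sufficiently large, there is a random variable $\Delta$ such that
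$$\mathrm E\Delta\le0,\qquad \mathrm E|\Delta|\ge c,\qquad \Pr(|\Delta|>s)\le Ce^{-\alpha s}\ \text{ for all }s>0,$$
$$\Pr\big(V(\mathsf s_1)>v+\Delta+e^{-\alpha v}\big)\le e^{-\alpha v}.$$
Then the event that $\mathsf s_n\in U$ eventually and $V(\mathsf s_n)\to\infty$ has probability zero.

*Proof.* Put $\Delta'=\max(\Delta,-v/2)+e^{-\alpha v}$, so that $\mathrm E|\Delta'-\Delta|\le Ce^{-\alpha v/2}$. Let $\gamma=\alpha/4$ and $0<\eta\le1$, and define
$$f(v)=\tfrac12-e^{-\gamma v}+\eta v,\qquad \phi(x)=e^{-\gamma x}-1+\gamma x.$$
Since $\phi(x)\ge\phi(|x|)$, Jensen's inequality gives $\mathrm E\phi(\Delta')\ge\phi(c/2)>0$ for large $v$. Therefore
$$\mathrm Ef(v+\Delta')=f(v)+f'(v)\,\mathrm E\Delta'-e^{-\gamma v}\,\mathrm E\phi(\Delta')\le f(v)-e^{-\alpha v}$$
for $v\ge v_0$, where $v_0$ does not depend on $\eta$.

Enlarge $v_0$ so that $f\ge0$ on $[v_0/2,\infty)$ for all $\eta$. Since $f$ is increasing, $\min\{1,f(V(\mathsf s_n))^+\}$ is a supermartingale until the chain leaves $U\cap\{V\ge v_0\}$. The probability of staying in this set forever with $V\to\infty$ is thus at most $\frac12+\eta v$. Letting $\eta\to0$ bounds it by $\frac12$, from every state. The Markov property and Lévy's zero–one law show that it is zero. ∎

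We verify the hypotheses with the following conventions. Let $\epsilon$ be the size of the omitted coordinates in the initial state, as specified in each application. A random quantity $Y$ is *tame* if $\Pr(\|Y\|>s)\le Cs^{-\alpha}$. It is *small* if $\Pr(\|Y\|>\epsilon^\alpha)\le\epsilon^\alpha$ for all sufficiently small $\epsilon$. In both cases we require some $\alpha>0$, with constants uniform over initial states in $U$.

Sums and products of tame quantities are tame. Smallness is preserved by sums, positive powers, multiplication by tame quantities, and changes on events of probability $O(\epsilon^\alpha)$.

## S.3 Proof of Theorem 1

With $x=\pi/(2m+2)$, we have $x\cot x>\cos x\ge1-2x/\pi$. This rearranges to $m\tan x<\pi/2$, so Eqn (2) holds whenever $k\ge3$.

Define the $m\times m$ matrix $A(u)$ by
$$A(u)x=\Big(\frac um\sum_ix_i,\ x_1,\dots,x_{m-1}\Big)^T.$$
One iteration multiplies the vector of the last $m$ fits of coordinate $j$ by $A(u_j)$.

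**Step 1: $A(\mathrm i\sqrt k)$ has an eigenvalue $z$ with $|z|>1$.** Let $W(w)=(w+\dots+w^m)/m$. If $W(w)=-\mathrm i/\sqrt k$, then $(w,\dots,w^m)^T$ is an eigenvector with eigenvalue $1/w$. It suffices to find such a $w$ in the open unit disc.

On the unit circle,
$$W(e^{\mathrm i\omega})=e^{\mathrm i(m+1)\omega/2}\,\frac{\sin(m\omega/2)}{m\sin(\omega/2)}.$$
Hence $\operatorname{Re}(wW'/W)=(m+1)/2$ there, wherever $W\ne0$. For $s>0$, any root of $W(w)=-\mathrm is$ on the circle is therefore simple and satisfies
$$\frac{d\log|w|}{d\log s}=\operatorname{Re}\frac{W}{wW'}>0.$$
As $s$ decreases, roots can thus enter the open disc but cannot leave it. At $s^*=m^{-1}\cot(\pi/(2m+2))$, the point $e^{-\mathrm i\pi/(m+1)}$ is a root. So the open disc contains a root for every $s\in(0,s^*)$. Eqn (2) says that $1/\sqrt k<s^*$.

**Step 2: growth in every direction.** Let $v$ be a unit vector with $v^TA(\mathrm i\sqrt k)=zv^T$. Then $v_1\ne0$, since otherwise $z$ would be an eigenvalue of the nilpotent matrix $A(0)$. For a real unit vector $x$, define
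$$P_x(y_1,\dots,y_m)=v^TA(\sqrt k\,y_m)\cdots A(\sqrt k\,y_1)x.$$

Choose $0\le s<m$ with $x_1+\dots+x_{m-s}\ne0$. Set the first $s$ variables to 0 and the last $m-s-1$ to $\mathrm i$. The coefficient of the remaining variable is
$$z^{m-s-1}v_1\sqrt k\,(x_1+\dots+x_{m-s})/m\ne0.$$
Thus $P_x$ is nonzero. Being affine in each variable, it cannot vanish on all of $\{\pm\mathrm i\}^m$. By compactness, its maximum modulus on that set is at least some $c>0$, uniformly in $x$.

Fix $N\ge m$ with $c|z|^{N-m}>3$. Let $\xi_1,\dots,\xi_N$ be independent centered Cauchy variables, and put
$$\Pi=\|A(\xi_N)\cdots A(\xi_1)x\|.$$
Apply Lemma S.3 to $v^TA(\xi_N)\cdots A(\xi_1)x$, taking the last $N-m$ signs positive. By uniform continuity in $x$ and in the scales,
$$\mathrm E\log\Pi\ge1\tag{10}$$
whenever all scales are close enough to $\sqrt k$.

**Step 3: the nonlinear iteration.** Take the last $m$ fits as the state, observed every $N$ iterations. Let $U$ consist of the states in which all $m$ fits lie within a small $\delta$ of $b^S$. Let $\epsilon$ be the largest norm, over $j\in J$, of the vector of these $m$ values of coordinate $j$. Put $V=-\log\epsilon$.

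Fix an initial state in $U$ and an index $j$ attaining $\epsilon$, and let $x$ be the corresponding unit vector. Let $\tilde\theta^{(s)}$ be the deterministic averages that would result if every new fit equaled $b^S$. Define
$$\xi_s=-\big[\Xi^{(s)}(b/\tilde\theta^{(s-1)}_S)\big]_j,\qquad s=1,\dots,N.$$
These are independent Cauchy variables with scales $\sqrt k+O(\delta)$.

If $\bar\theta^{(s-1)}-\tilde\theta^{(s-1)}$ is small, then $\bar\theta_J^{(s-1)}$ is small. Eqn (7) then shows that $\hat\theta^{(s)}-b^S$ and $u_j^{(s)}-\xi_s$ are small. By induction, this holds for all $s\le N$.

The entries and cofactors of $A(u)$ are affine in $u$, and $\det A(u)=\pm u/m$. So $A(\xi_s)$, its inverse, $\Pi$ and $1/\Pi$ are all tame. After $N$ iterations, the new value $\epsilon'$ therefore satisfies $\epsilon'/\epsilon\ge\Pi\,(1-\text{small})$.

By Eqn (10), Lemma S.4 applies with $\Delta=-\log\Pi$. Hence $\Pr(\hat\theta^{(t)}\to b^S)=0$ for every $S$. Lemma S.2 now excludes all limits with at least $k$ nonzero entries. Under G(1), every average of $m$ subset fits has at least $k$ nonzero entries, so no limit is possible. ∎

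## S.4 Proof of Theorem 2

One iteration multiplies $\bar\theta_j$ by $1-a+au_j$. Lemma S.3 gives
$$\mathrm E\log|1-a+a\xi_j|=\tfrac12\log\big((1-a)^2+a^2\kappa^2\big).\tag{11}$$
At $\kappa=\sqrt k$, this is negative exactly when $a<2/(k+1)$.

### S.4.1 The case $a<2/(k+1)$

**Local convergence.** Put $\xi^0=-\Xi\mathbf 1$. Near $b^S$, Eqn (7) gives
$$|u_j-\xi_j^0|\le CM^{3/2}\|\theta-b^S\|^{1/2}.\tag{12}$$
In the $\delta$-ball around $b^S$, the multiplier of coordinate $j\in J$ is thus bounded in modulus by
$$\Lambda_j=|1-a+a\xi_j^0|+CM^{3/2}\delta^{1/2}.$$
By Eqn (11) and monotone convergence, we can fix $\delta,c>0$ with $\mathrm E\log\Lambda_j<-c$.

The strong law and the Borel–Cantelli lemma give an almost surely finite $H$, depending only on the noise, such that for all $t\ge0$ and $j\in J$,
$$\prod_{s\le t}\Lambda_j^{(s)}\le He^{-ct},\qquad M^{(t+1)}\le He^{ct/2}.$$
Until the average leaves the ball, it follows that
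$$\|\hat\theta^{(t+1)}-b^S\|^2\le H^2e^{-ct/2}\|\bar\theta_J^{(0)}\|.\tag{13}$$
If $H^2\|\bar\theta_J^{(0)}\|<\delta^2$, convexity of the ball shows that the average never leaves it, and so converges to $b^S$. The probability of convergence to $b^S$ therefore tends to 1 as the start tends to $b^S$.

**Global convergence.** Let $h(\theta)$ be the probability of converging to some subset fit from a dense $\theta\in K$. Let $\mathcal B$ be the set of limits of dense sequences $\theta_n\in K$ with $h(\theta_n)\to0$. This set is closed, and by the local result it contains no subset fit. We show that it is empty.

Let $\vartheta\in\mathcal B$, with an associated sequence $\theta_n$. Suppose $S$ satisfies Eqn (6) with a fixed $L$ along a subsequence. Along that subsequence, Lemma S.1(a) and the Markov property give, for each $\eta>0$,
$$h(\theta_n)\ge c_\eta\inf\big\{h(\theta'):\theta'\in K\text{ dense},\ \|\theta'-(1-a)\theta_n-ab^S\|\le\eta\big\}.$$
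Hence $(1-a)\vartheta+ab^S\in\mathcal B$. Call $S$ *admissible* at $\vartheta$ when this inclusion holds. Every subset contained in the support of $\vartheta$ is admissible. At least one subset is always admissible, since the positions of the $k$ largest entries of $|\theta_n|$ are constant along a subsequence.

Starting from $\vartheta_0\in\mathcal B$, define $\vartheta_{t+1}=(1-a)\vartheta_t+ab^{S_t}$ with admissible $S_t$. Keep $S_t=S_{t-1}$ whenever $S_{t-1}$ lies in the support of $\vartheta_t$, and otherwise call $t$ a *break*.

If there are finitely many breaks, then $\vartheta_t$ converges to a subset fit, which would lie in $\mathcal B$. If there are infinitely many, there exist an index $j$ and times $s<t$ with $\vartheta_{s,j}=\vartheta_{t,j}=0$ and $j\in S_{t-1}$. Then
$$0=\vartheta_{t,j}=a\sum_{i=0}^{t-s-1}(1-a)^i\,b_j^{S_{t-1-i}},$$
contradicting G($1-a$). So $\mathcal B$ is empty, and compactness gives $\inf h>0$.

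By Lévy's zero–one law, $h(\bar\theta^{(t)})$ tends almost surely to the indicator of convergence to a subset fit. Hence $h\equiv1$.

**Every subset occurs.** Each dense vector satisfies Eqn (6) for some $L$. So, for any $S,N,\eta$, the first $N$ fits all lie within $\eta$ of $b^S$ with positive probability. Take $N$ large and $\eta$ small, and apply the local result.

**Rate.** A path converging to $b^S$ eventually stays in the $\delta$-ball. By Eqn (13), applied from each integer time, it converges geometrically. By Eqn (12), $u_j-\xi_j^0$ then decays geometrically along the path. The Borel–Cantelli lemma gives $|1-a+a\xi_j^0|\ge t^{-2}$ in iteration $t$ for all large $t$. Therefore
$$\log|1-a+au_j|-\log|1-a+a\xi_j^0|\to0,$$
and the strong law yields Eqn (3).

### S.4.2 The case $a\ge2/(k+1)$

Let $U$ be a small ball around $b^S$. Put $\epsilon=\max_J|\theta_j|$ and $d=\|\theta_S-b\|$. Choose $j$ attaining $\epsilon$, and let $\Pi=|1-a+a\xi_j|$. Since $\kappa=\sqrt k+O(d)$, Eqn (11) gives $\mathrm E\log\Pi\ge-C_1d$ for some constant $C_1$.

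Both $\Pi$ and $1/\Pi$ are tame. By Eqn (7), the values after one iteration satisfy
$$\epsilon'/\epsilon\ge\Pi\,(1-\text{small}),\qquad d'\le(1-a)d+\text{small}.$$
Define
$$V=-\log\epsilon+C_1d/a,\qquad \Delta=-\log\Pi-C_1d.$$
Then $V'\le V+\Delta+\text{small}$ and $\mathrm E\Delta\le0$. Also $\mathrm E|\Delta|\ge c$, because $\log\Pi$ has a uniformly bounded density. Lemma S.4 excludes convergence to $b^S$, and Lemma S.2 excludes every other limit. ∎

## S.5 Proof of Proposition 1

**An exact formula.** Put $\epsilon=\|\theta_J\|$, $D=\operatorname{diag}(\theta_J)$, and
$$Y=Z_S\operatorname{diag}(\theta_S)^{-1},\quad G=Z_J-YBD,\quad \Omega=\lambda^{-1}I+Y\Sigma Y^T,\quad N=DG^{-1}\Omega G^{-T}D.$$
Write $\beta_S=b-B\beta_J+h$ and $e=Z(\beta/\theta)$. Then $\beta_J=DG^{-1}(e-Yh-Yb)$. Up to a constant, the objective in Eqn (1) is
$$\beta_J^TQ\beta_J-2r^T\beta_J+h^T\Sigma^{-1}h+\lambda\|e\|^2.$$
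With $z=G^{-T}D(Q\beta_J-r)$, stationarity in $(e,h)$ gives $e=-\lambda^{-1}z$ and $h=\Sigma Y^Tz$. Hence
$$T_J=\Psi(G,Y):=(I+NQ)^{-1}\big(Nr-DG^{-1}Yb\big).\tag{14}$$

These formulas also define $T$ when $\theta_J$ has zero entries, and those entries remain zero. At each $\theta$ near $b^S$, the resulting $T$ is bounded and almost surely continuous in $\theta$. Thus $F$ is continuous there, and $F(b^S)=b^S$.

**Removing the odd term.** Given $Y$, the matrix $G$ is a standard Gaussian matrix shifted by $-YBD$. The likelihood ratio $\mathcal L$ of this shift satisfies
$$\mathrm E(\mathcal L-1)^2=\mathrm E\exp\big(\|YBD\|_F^2\big)-1=O(\epsilon^2).$$
Also $\Psi(Z_J,Y)\to0$ in $L^2$, by bounded convergence. By the Cauchy–Schwarz inequality, replacing $G$ by $Z_J$ changes $\mathrm E\Psi$ by $o(\epsilon)$.

After this replacement, the term containing $Yb$ in Eqn (14) cancels under the symmetry $G\to-G$. Therefore
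$$F_J=\mathrm E\big[(I+NQ)^{-1}N\big]r+o(\epsilon),$$
where $G$ is now standard Gaussian and independent of $Y$.

**The least singular value.** It suffices to consider sequences along which $D/\epsilon\to D_0$. The singular values $s_1>\dots>s_{n_e}$ of $G$ have joint density proportional to
$$e^{-\sum_i s_i^2/2}\prod_{i<j}(s_i^2-s_j^2)$$
(see Edelman, 1988). The left and right singular frames can be taken Haar distributed, independently of each other and of the singular values.

Let $\ell$ and $v$ be the left and right singular vectors for $s_{n_e}$. Substitute $s_{n_e}=\epsilon\tau$, and hold $\tau$ and the other variables fixed. With $w=D_0v$ and $\omega=\lim\ell^T\Omega\ell$,
$$(I+NQ)^{-1}N\longrightarrow\frac{\omega\,ww^T}{\tau^2+\omega\,w^TQw}.$$
The norm of the left side is at most
$$\min(\|Q^{-1}\|,\|N\|)\le C\min\big\{1,(1+\|Z_S\|^2)/\tau^2\big\}.$$
The joint density is at most its value at $s_{n_e}=0$. So dominated convergence applies, and integration over $\tau>0$ gives
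$$\epsilon^{-1}\,\mathrm E\big[(I+NQ)^{-1}N\big]\to f_0\,\frac\pi2\,\mathrm E\sqrt\omega\ \mathrm E\frac{ww^T}{\sqrt{w^TQw}},\tag{15}$$
where $f_0$ is the density of $s_{n_e}$ at zero. Since $\ell^TZ_S$ is standard Gaussian, $\mathrm E\sqrt\omega=\mu_S$.

To identify $f_0$, apply the same calculation with $\Omega=Q=I$ and $D=\operatorname{diag}(\epsilon,0,\dots,0)$. The $(1,1)$ entry of $(I+N)^{-1}N$ then has the law of $\epsilon^2/(\epsilon^2+g_1^2)$, whose mean is asymptotic to $\epsilon\sqrt{\pi/2}$. Hence
$$f_0\,\mathrm E|v_1|=\sqrt{2/\pi}=\mathrm E|g_1|=\mathrm E\|g\|\;\mathrm E|v_1|,$$
so $f_0=\mathrm E\|g\|$. By homogeneity, this factor replaces $v$ by $g$ in Eqn (15), which proves Eqn (4). ∎

## S.6 Proof of Theorem 3

Constants in this section do not depend on $a$. For $x\in\mathbb R^J$, write $|x|^2=\sum_jQ_{jj}x_j^2$, so that $c_S|x|^2\le x^TQx$.

### S.6.1 Part 1

**The expected iteration.** Eqn (4) and the triangle inequality give
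$$\sqrt{F_J^TQF_J}\le\frac\pi2\mu_S\,\mathrm E|w^Tr|+o(|\theta_J|)=\sqrt{\frac\pi2}\,\mu_S\|\theta_J\odot r\|+o(|\theta_J|)\le\big(\rho(S)+o(1)\big)|\theta_J|.$$
So $|F_J|\le\rho'|\theta_J|$ for some $\rho'<1$, in any sufficiently small $\delta$-ball around $b^S$. Eqn (7) gives $\|F-b^S\|\le C|\theta_J|^{1/2}$. These two bounds prove the claim for $F$.

**Reduction for rule (E).** Let $\tau$ be the exit time from the ball. Put $x_t=\bar\theta_J^{(t)}$ for $t<\tau$, and $x_t=0$ afterwards. Call $a|x_t|^{1/2}$ the *cost* of step $t$. We prove that, for small $a$,
$$\mathrm E\sum_ta|x_t|^{1/2}\le C(|x_0|+a)^{1/2}.\tag{16}$$

This suffices. By Eqn (7), the sum $\mathcal S=a\sum_{t<\tau}\|\hat\theta^{(t+1)}-b^S\|$ obeys the same bound in expectation. Exit requires $\mathcal S\ge\delta-\|\bar\theta^{(0)}-b^S\|$, so $\Pr(\tau<\infty)\to0$. On $\{\tau=\infty\}$, finiteness of $\mathcal S$ implies convergence to $b^S$.

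We treat three scales. All one-step expectations below are conditional on the past.

**Large scale.** Since $|T_J|\le C\min(1,M|\theta_J|)$, the tail of $M$ gives $\mathrm E|T_J|^2\le C|\theta_J|$. Thus $\mathrm E|x_{t+1}|^2\le(1-ca)^2|x_t|^2+Ca^2|x_t|$, and hence
$$\mathrm E|x_{t+1}|\le(1-ca)|x_t|+C_2a^2.\tag{17}$$
Put $L=2C_2/c$. While $|x_t|>La$, we have $\mathrm E|x_{t+1}|^{1/2}\le(1-ca/4)|x_t|^{1/2}$. So, from $x$, the process reaches $\{|x_t|\le La\}$ at expected cost at most $C|x|^{1/2}$.

**Small scale.** Fix $0<\alpha<\frac12$ with $\kappa\tan(\pi\alpha/2)\le\frac12$ throughout the ball. The Poisson integral of $|s|^\alpha$ at a point $z$ of the upper half-plane is $\operatorname{Re}[(-\mathrm iz)^\alpha]/\cos(\pi\alpha/2)$. Evaluating it at $z=1-a+\mathrm ia\kappa$ gives
$$\mathrm E|1-a+a\xi_j|^\alpha=1-\alpha a+\alpha a\kappa\tan(\pi\alpha/2)+O(a^2).$$

We now replace $\xi_j$ by $u_j$, using Eqn (7). On $\{M\le1/(4a)\}$ both multipliers are at least $\frac12$, so a Lipschitz bound applies. Elsewhere we use subadditivity of $|s|^\alpha$. The error is at most
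$$Ca|x_t|^{1/2}\,\mathrm E\big[M^{3/2};M\le\tfrac1{4a}\big]+C\big(a|x_t|^{1/2}\big)^\alpha\,\mathrm E\big[M^{3\alpha/2};M>\tfrac1{4a}\big].$$
By the tail of $M$, this is at most $Ca(|x_t|/a)^{\alpha/2}$ when $|x_t|\le a$.

Let $\Phi(x)=\sum_j|x_j|^\alpha$. For a sufficiently small fixed $\eta>0$, we obtain
$$\mathrm E\Phi(x_{t+1})\le(1-\alpha a/4)\,\Phi(x_t)\qquad\text{while }\Phi(x_t)\le\eta a^\alpha.$$
From $\Phi\le\eta a^\alpha/2$, the process stays in $\{\Phi\le\eta a^\alpha\}$ forever with probability at least $\frac12$, by the maximal inequality. In that set, $|x|^{1/2}\le Ca^{1/2-\alpha}\Phi(x)$. Any one stay there therefore has expected cost at most $Ca^{1/2}$.

**Intermediate scale.** From $|x|\le La$, run $N=\lceil t_0/a\rceil$ steps, where the constant $t_0$ is chosen below. Eqn (17) gives $\mathrm E|x_t|\le La$ throughout, so the expected cost is at most $Ca^{1/2}$.

Condition on the event that $M\le\gamma/a$ in all $N$ steps. For fixed $\gamma$ and $t_0$, it has probability at least $(1-Ca/\gamma)^N\ge c_1>0$ for small $a$. Under this conditioning, the noise matrices remain independent and invariant under $Z_S\to-Z_S$, so $\mathrm E\xi_j=0$. While $|x_t|\le2La$, Eqn (7) gives
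$$|\mathrm Eu_j|\le C(L\gamma)^{1/2},\qquad \mathrm Eu_j^2\le C\gamma/a.$$
Fix $\gamma$ so small that $\mathrm E(1-a+au_j)^2\le1-a$ for small $a$.

Then $(1-a)^{-t}|x_t|^2$, stopped when $|x_t|$ exceeds $2La$, is a supermartingale under the conditioning. That level is exceeded with probability at most $\frac14$, and
$$\mathrm E\big[|x_N|^2;\text{ not exceeded}\big]\le e^{-t_0}L^2a^2.$$
Choose $t_0$ large. Then $\Phi(x_N)\le\eta a^\alpha/2$ with conditional probability at least $\frac12$.

**Combining the scales.** A cycle begins in $\{|x|\le La\}$ and runs $N$ steps. It continues while $\Phi\le\eta a^\alpha$, and then until $|x|\le La$ again.

Each step moves the average by $O(a)$, so $\mathrm E|x|\le Ca$ at the start of the last phase. A cycle therefore has expected cost at most $Ca^{1/2}$. It never ends with probability at least $c_1/4$, so the expected number of cycles is at most $4/c_1$. Adding the cost of the initial large-scale phase proves Eqn (16).

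### S.6.2 Part 2

Choose $j$ maximizing $R_j^+$. After changing the sign of column $j$ if necessary, assume $r_j>0$. Vectors supported on $S\cup\{j\}$ form an invariant set for the extended map $T$. On this set, Eqn (4) reads $F_j=(\rho(S)+o(1))|\theta_j|$. Hence $F_j\ge\rho'|\theta_j|$ for some $\rho'>1$, within a closed $\delta$-ball around $b^S$.

Start at $b^S$ with coordinate $j$ changed to an arbitrarily small $x_0>0$. The iterates of $F$ then leave the ball.

Under (E), coordinate $j$ has drift $a(F_j-\theta_j)$ and martingale increments bounded by $Ca$. Over $\lceil t_0/a\rceil$ steps, Doob's inequality shows that the martingale, stopped at exit, exceeds $x_0/2$ in modulus with probability $O(a)$, for fixed $x_0$ and $t_0$. Otherwise, induction gives
$$\bar\theta_j^{(t)}\ge\frac{x_0}2\big(1+at(\rho'-1)\big)$$
until exit. For large $t_0$, this forces an exit.

Leaving a closed ball within a fixed number of steps is an open condition. Continuity of $F$, and almost sure continuity of $T$ together with Fatou's lemma, extend both conclusions to nearby dense starts.

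### S.6.3 Part 3

After diagonalization, the expression under the square root in $\mu_S$ has the law of $\lambda^{-1}+\sum_i\nu_ig_i^2$, where $\nu_i\ge0$ and $\sum_i\nu_i=\sum_i\Sigma_{ii}/b_i^2$. Its mean is $H_S$, so $\mu_S^2\le H_S$. Concavity of the square root gives
$$\sqrt{\lambda^{-1}+\sum_i\nu_ig_i^2}\ \ge\ H_S^{-1/2}\Big(\lambda^{-1}+\sum_i\nu_i|g_i|\Big).$$
Taking expectations yields $\mu_S^2\ge(2/\pi)H_S$. Eqn (5) follows. ∎
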